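\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[When random words fail to cover]{On the probability that random words fail to cover a compact Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a compact connected Lie group of dimension $n$, and let $c$ be the least codimension of a proper closed subgroup. Let $p$ be the probability that the words of length at most $\ell$ in $k$ Haar random elements and their inverses do not form an $r$-net. Narayanan gave a bound on $p$ that decays exponentially in $k$. We show that $p=\ell^{-(c+o(1))k}$ as $r\to0$, provided $k\ge5n\ln\frac1r$ and $\ell\ge n\ln\frac1r$. This includes the whole range of his bound.

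When $G$ is simple, we find the constant $\kappa$ for which $p=((\kappa+o(1))\ell^{-c})^{k-1}$ in this range. We also show that $p\asymp\ell^{-c(k-1)}$ for each fixed $k\ge2$, if $r$ is small and $\ell$ exceeds a suitable power of $\ln\frac1r$. Both results rest on a Solovay--Kitaev theorem for simple groups in which the costs due to the generating set and to the precision are added rather than multiplied.
\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a compact connected Lie group of dimension $n\ge1$, with a bi-invariant Riemannian distance $d$ and Haar probability measure $\mu$. Write $|g|=d(e,g)$ and $B(r)=\{g:|g|\le r\}$. A set $E$ is an $r$-net if $EB(r)=G$. Draw $g_1,\dots,g_k$ independently from $\mu$, let $\A=\{e,g_1^{\pm1},\dots,g_k^{\pm1}\}$, and put
\[
p(k,\ell,r)=\PP[\A^\ell\text{ is not an $r$-net}],\qquad L=\ln\tfrac1r .
\]
Narayanan \cite{Na} proved that $p\le\delta$ when
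\[
k\ge C_G+16\ln2\,\bigl((1+o(1))nL+\ln\tfrac1\delta\bigr),\qquad \ell\ge(1+o(1))\,nL/\ln 2 .
\]
By counting words in a torus he showed that the dependence on $r$ is nearly optimal. That count does not involve $\delta$. We determine how far the dependence on $\delta$ can be improved.

Let $c$ be the least codimension of a proper closed subgroup of $G$. Our first result, Theorem~\ref{thm:all}, gives
\[
p(k,\ell,r)=\ell^{-(c+o(1))k}\qquad(r\to0,\ k\ge5nL,\ \ell\ge nL).
\]
The term $16\ln2\cdot\ln\frac1\delta$ can therefore be replaced by $(1+o(1))\ln\frac1\delta/(c\ln\ell)$, and this is asymptotically optimal for every $G$.

Our second result, Theorem~\ref{thm:sharp}, concerns simple groups, meaning those with simple Lie algebra. Suppose that $k\ge2$, and that either $k$ and $\ell$ both exceed a fixed positive multiple of $L$, or $\ell$ exceeds a suitable power of $L$. Then for every $\eps\in(0,1)$ and all sufficiently small $r$,
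\[
C_\eps^{-1}\Bigl(\frac{(1-\eps)\kappa}{\ell^{c}}\Bigr)^{k-1}\le p(k,\ell,r)\le C_\eps\Bigl(\frac{(1+\eps)\kappa}{\ell^{c}}\Bigr)^{k-1},
\]
where $\kappa$ is the geometric constant \eqref{eq:kappa}. For $SU_N$ with $N\ne4$, as $r\to0$ and $k\to\infty$ in this range, this reads
\[
p(k,\ell,r)=\Bigl(\frac{\pi+o(1)}{2\ell}\Bigr)^{2(N-1)(k-1)} .
\]
We do not treat bounded $k$ together with $\ell=O(L)$.

The lower bounds come from the event that all the generators lie within $O(1/\ell)$ of one subgroup. The work lies in showing that no obstruction at a smaller scale is more likely. For simple groups we use a deterministic statement. Call $S\subset G$ an \emph{alphabet} if $e\in S=S^{-1}$, and set
\[
\Delta_r(S)=\inf\{\ell\ge1:S^\ell\text{ is an $r$-net}\},\qquad \rho(S)=\inf_H\,\sup_{s\in S}d(s,H),
\]
where $H$ runs over proper closed subgroups. Theorem~\ref{thm:SK} shows that for simple $G$, all small $r$ and all alphabets $S$,
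\[
\frac1{C\rho(S)}\le\Delta_r(S)\le C\Bigl(\frac1{\rho(S)}+L^A\Bigr),
\]
with $C$ and $A$ depending only on $(G,d)$. Its proof shows that an alphabet close to a subgroup can make small corrections much more cheaply than it can cross the group.

The argument of \cite{Na} follows the proof of the Alon--Roichman theorem \cite{AR} by matrix concentration, and so passes through a spectral gap. Dulian and Sawicki \cite{DS} obtained finer tail bounds for this gap in unitary groups. A gap of fixed size fails with probability at least $e^{-Ck}$, which is much larger than $p$ in the range of \cite{Na}. In the forms of the Solovay--Kitaev theorem known to us \cite{DN,Va,OSH,Ku}, a constant depending on $S$ multiplies a power of $L$. The closest is that of Varj\'u \cite{Va}, who bounds $\Delta_r(S)$ by $CL^3$ divided by the spectral gap at a fixed scale. The bound $C(S)L$ of Bourgain and Gamburd \cite{BG} for algebraic generators is also a product. Our exponent $A$ is large and we do not optimize it. The number $c$ also governs minimal doubling in $G$, by a theorem of Machado \cite{Ma}. A finite analogue of our second result is due to Liebeck and Shalev \cite{LS}: two random elements fail to generate a nonabelian finite simple group with probability comparable to the reciprocal of the least index of a proper subgroup.

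Throughout, $C$ denotes a constant that may change from line to line. It depends on $(G,d)$ and on parameters declared to be fixed, and never on $k$, $\ell$ or an alphabet. The metric in \cite{Na} is only left-invariant. Passing to such a metric changes $r$ by a bounded factor, and the proofs leave room for this.

\section{Analysis on a compact Lie group}

Let $\fg$ be the Lie algebra of $G$. The balls $B(r)$ are invariant under conjugation, so they commute with all subsets of $G$.

\begin{lemma}\label{lem:stab}
Fix an isometric action of $G$, without fixed points, on a compact connected Riemannian manifold $M$. There is a finite family $\mathcal H$ of proper closed subgroups such that, for each $v\in M$, some conjugate $H$ of a member of $\mathcal H$ satisfies $d(g,H)\le C\,d_M(gv,v)$ for all $g\in G$.
\end{lemma}
\begin{proof}
Each orbit has an invariant tubular neighborhood on which the nearest point projection $P$ is equivariant and Lipschitz. Finitely many of these neighborhoods cover $M$. Let $\mathcal H$ contain one stabilizer from each of the corresponding orbits, and let $H$ be the stabilizer of $Pv$. The orbit is bi-Lipschitz to $G/H$, so
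\[
d(g,H)\le C\,d_M(gPv,Pv)=C\,d_M(Pgv,Pv)\le C\,d_M(gv,v).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coarse}
Fix $r>0$. There are $R>0$ and a finite family $\mathcal H$ of proper closed subgroups with the following property. If $S$ is an alphabet, $\ell\ge1$, and $S^\ell$ is not an $r$-net, then $S\subset HB(R/\ell)$ for a conjugate $H$ of a member of $\mathcal H$. In particular $\Delta_r(S)\le C/\rho(S)$.
\end{lemma}
\begin{proof}
Let $u(g)=\inf_{j\ge0}\bigl(d(g,S^j)+rj/\ell\bigr)$. Then $u$ is $1$-Lipschitz, $u(e)=0$ and $\max u\ge r$. The functions with these three properties form a compact set that contains no constant. Hence there is a finite sum $V$ of eigenspaces of the Laplacian, with nonzero eigenvalues, onto which each of them has a projection of $L^2$ norm at least $1/C$.

We also have $|u(gs)-u(g)|\le r/\ell$ for $s\in S$. The projection onto $V$ commutes with right translations. So $V$ contains a unit vector that each $s\in S$ moves by at most $C/\ell$. Apply Lemma~\ref{lem:stab} to the unit sphere of $V$. The last assertion follows because $\rho$ is bounded.
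\end{proof}

The next two lemmas are known, and we recall their proofs. The first is the argument of Gowers \cite{Go}, adapted to Lie groups by de Saxc\'e \cite{dS}.

\begin{lemma}\label{lem:triple}
If $G$ is semisimple and $E\subset G$ is compact with $\mu(E)>0$, then $E^3$ contains a ball of radius $\mu(E)^6/C$.
\end{lemma}
\begin{proof}
Let $f=1_E$ and $F=f*f*f$. By Plancherel, $\sum_\pi\dim\pi\,\|\hat f(\pi)\|_{HS}^2\le1$, so $\|\hat f(\pi)\|\le(\dim\pi)^{-1/2}$. By Weyl's dimension formula the weights of $\pi$ have norm at most $C\dim\pi$. Fourier inversion gives
\[
|F(x)-F(y)|\le\sup_\pi\frac{\min(2,\,C\,d(x,y)\dim\pi)}{(\dim\pi)^{1/2}}\le C\,d(x,y)^{1/2}.
\]
Finally, $\max F\ge\mu(E)^3$, and $F$ vanishes outside $E^3$.
\end{proof}

\begin{lemma}\label{lem:word}
Let $G$ be semisimple and fix a nontrivial element $w$ of the free group of rank $b$. There is $\gamma>0$ such that $\PP[w(g_1,\dots,g_b)\in E]\le C\mu(E)^\gamma$ for all Borel sets $E$.
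\end{lemma}
\begin{proof}
Borel \cite{Bo} proved that nontrivial word maps on connected semisimple algebraic groups are dominant. So the real analytic function $J^2=\det(dw\,dw^*)$ on $G^b$ is not identically zero, and $\PP[J<s]\le Cs^{\gamma'}$ for some $\gamma'>0$. The fibers of $w$ in $\{J>0\}$ are semialgebraic manifolds of bounded complexity, and therefore have bounded volume. By the coarea formula the probability in question is at most $Cs^{\gamma'}+C\mu(E)/s$. Optimize over $s$.
\end{proof}

\section{Commutators and an additive bound on the word length}

In this section $G$ is semisimple. For small $X,Y\in\fg$ we have
\begin{equation}\label{eq:BCH}
\log[e^X,e^Y]=[X,Y]+O\bigl(|X||Y|(|X|+|Y|)\bigr),\qquad \bigl|[e^X,e^Y]\bigr|\asymp\bigl|[X,Y]\bigr| .
\end{equation}
The second estimate holds because its left side equals $d(\exp(e^{\ad X}Y),\exp Y)$.

Put $\eps_j=2^{-j}/\Lambda$, with $\Lambda\ge1$ to be chosen. An alphabet $T$ \emph{fills level $j$} if $B(\eps_j)\subset TB(\eps_{j+1})$. Let $\phi_T(j)$ be the least $m\ge1$ such that $T^m$ fills level $j$. Successive approximation gives, for every $J$,
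\begin{equation}\label{eq:sum}
\Delta_r(S)\le\Delta_{\eps_J}(S)+\sum_{J\le j\le\log_2(1/r)}\phi_S(j).
\end{equation}
We first put the Solovay--Kitaev recursion in a form that can be started at any scale.

\begin{lemma}\label{lem:rec}
There are constants $\Lambda,j_0,\beta\ge1$ with the following property. If $a\ge j_0$, $b\ge1$, and $T$ fills levels $a,\dots,a+b$, then $\phi_T(j)\le j^\beta$ for all $j\ge a\lceil a/b\rceil$.
\end{lemma}
\begin{proof}
Suppose that $T$ fills levels $i,j\ge j_0$, with $j_0$ large. Let $E_i$ be the set of $X$ with $|X|\le2\eps_i$ and $e^X\in T$. It comes within $0.6\eps_i$ of each vector of length $\eps_i$, so its closed convex hull contains the ball of radius $0.4\eps_i$. Since $[\fg,\fg]=\fg$, bilinearity shows that for each unit vector $\xi$ there are $X\in E_i$ and $Y\in E_j$ with $\langle[X,Y],\xi\rangle\ge\eps_i\eps_j/C$. By \eqref{eq:BCH}, the vectors $\log[e^X,e^Y]$ have length at most $C_1\eps_i\eps_j$, and their convex hull contains the ball of radius $\eps_i\eps_j/C_1$. Here $C_1\ge1$ does not depend on $\Lambda$.

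Take $\Lambda=4(n+1)C_1$. By Carath\'eodory's theorem, any $W$ with $|W|\le\eps_{i+j}=\Lambda\eps_i\eps_j$ is a combination of $n+1$ of these vectors with coefficients in $[0,C_1\Lambda]$. Rounding the coefficients to integers costs at most $\eps_{i+j}/4$. Replacing the sum by a product in $G$ costs $O(\eps_{i+j}^2)$. Thus $T^M$ fills level $i+j$, for a constant $M\ge2$. Applying this to powers of an arbitrary alphabet $T$ gives
\[
\phi_T(i+j)\le M\max(\phi_T(i),\phi_T(j)).
\]
Each $j\ge a\lceil a/b\rceil$ is a sum of $t=\lfloor j/a\rfloor$ integers from $[a,a+b]$. Adding them along a binary tree, we get $\phi_T(j)\le M^{\lceil\log_2t\rceil}\le j^{2\log_2M}$.
\end{proof}

\begin{corollary}\label{cor:mult}
There is $r_0\in(0,\frac14)$ such that, for all alphabets $S$ and all $r\le r_0$,
\begin{equation}\label{eq:mult}
\frac{r_0}{\rho(S)}\le\Delta_r(S)\le CL^{\beta+1}\Delta_{r_0}(S)\le\frac{CL^{\beta+1}}{\rho(S)} .
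\end{equation}
Moreover, if $0<\theta\le r_0/2$ and $m\ge C\theta/\rho(S)$, then $\rho(S^m)\ge\theta$.
\end{corollary}
\begin{proof}
Let $2r_0=\eps_{2j_0+1}$. An alphabet that is a $2r_0$-net fills levels $j_0,\dots,2j_0$. The upper bounds now follow from \eqref{eq:sum} and Lemmas~\ref{lem:rec} and~\ref{lem:coarse}. It also follows that such an alphabet generates a dense subgroup, so no proper closed subgroup $H$ is a $2r_0$-net. Since $S\subset HB(t)$ implies $S^\ell\subset HB(\ell t)$, we get the lower bound. The last assertion follows from
\[
r_0/\rho(S^m)\le\Delta_{r_0}(S^m)\le1+\Delta_{r_0}(S)/m\le1+C/(m\rho(S)).\qedhere
\]
\end{proof}

For the rest of this section $G$ is simple, and $D=2^n$. The next lemma is a quantitative escape from subspaces, of the kind used in \cite{dS2}.

\begin{lemma}\label{lem:span}
Let $\theta>0$ be sufficiently small, let $\rho(T)\ge\theta$, and let $X\in\fg$ be nonzero. There are $w_1,\dots,w_n\in T^n$ such that every $W\in\fg$ can be written as $\sum t_i\Ad(w_i)X$ with $|t_i|\le\theta^{-D}|W|/|X|$.
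\end{lemma}
\begin{proof}
Take $|X|=1$ and $w_1=e$. Suppose that $w_1,\dots,w_j\in T^{j-1}$ have been chosen, with $j<n$. Let $v_i=\Ad(w_i)X$, let $\omega_j=|v_1\wedge\dots\wedge v_j|>0$, and let $E$ be the span of the $v_i$. Since $\fg$ is simple, Lemma~\ref{lem:stab} applies to the Grassmannian of $j$-planes. It gives $s\in T$ and a unit vector $v\in E$ such that $\Ad(s)v$ is at distance at least $\theta/C$ from $E$. By Cramer's rule the coordinates of $v$ in the basis $(v_i)$ are bounded by $1/\omega_j$. So some choice $w_{j+1}=sw_i$ has $\omega_{j+1}\ge\theta\omega_j^2/C$. Hence $\omega_n\ge\theta^D$, and Cramer's rule finishes the proof.
\end{proof}

An alphabet with $\rho(T)=\theta$ needs about $1/\theta$ letters to cross $G$. We now show that small scales are cheaper by a power of $\theta$.

\begin{proposition}\label{prop:key}
There are $\theta_0\in(0,r_0/2)$ and $\nu>0$ such that, if $0<\theta\le\theta_0$ and $\rho(T)\ge\theta$, then
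\[
\phi_T(j)\le\theta^{-1/2}j^\beta\qquad\text{for all }j\ge\nu\log_2(1/\theta).
\]
\end{proposition}
\begin{proof}
Put $q=\lceil\theta^{-1/5}\rceil$ and $s=5(D+3)$.

\emph{Step 1: there is $x\in T^{2q}$ with $\theta^3\le|x|\le Cq^{-1/n}$.}
Suppose that $T^{j+1}\subset T^jB(\theta^3)$ for some $0\le j<q$. Then $T^{j+t}\subset T^jB(t\theta^3)$ for all $t$. By \eqref{eq:mult} we have $\Delta_\theta(T)\le\theta^{-2}$, so $T^j$ is a $2\theta$-net. It then contains an element with $\theta\le|x|\le5\theta$. If there is no such $j$, we can choose $y_j\in T^j$, for $0\le j\le q$, at mutual distances at least $\theta^3$. By comparing volumes, two of them are within $Cq^{-1/n}$ of each other. Take their quotient.

\emph{Step 2: shrinking $x$.}
Let $x=e^X$ be small and different from $e$. Some unit vector $W$ has $|[X,W]|\ge|X|/C$. By Lemma~\ref{lem:span} there is then $w\in T^n$ such that $Y=\Ad(w)X$ satisfies
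\begin{equation}\label{eq:XY}
|[X,Y]|\ge\theta^{D+1}|X|^2 .
\end{equation}
By \eqref{eq:BCH}, $x'=[x,wxw^{-1}]$ satisfies $\theta^{D+2}|x|^2\le|x'|\le C|x|^2$. Start from Step 1 and repeat this a bounded number of times. We obtain $x=e^X\in T^{Cq}$ with
\[
\theta^{C}\le|X|\le\theta^{s(D+3)} .
\]
For this $x$, choose $y=e^Y\in T^{Cq}$ as in \eqref{eq:XY}.

\emph{Step 3: a long progression from short words.}
Let $Z=(\ad X)^sY$. Since $\ad X$ is skew-adjoint, Jensen's inequality gives $|Z|/|Y|\ge(|[X,Y]|/|Y|)^s$. Therefore
\[
\theta^{s(D+1)}|X|^{s+1}\le|Z|\le C|X|^{s+1}.
\]
For integers $a_i$ with $|a_i|\le q$, induction using \eqref{eq:BCH} gives
\[
\log\bigl[x^{a_1},[x^{a_2},\dots[x^{a_s},y]\dots]\bigr]=a_1\cdots a_sZ+O\bigl(q^{s+1}|X|^{s+2}\bigr).
\]
The error is at most $|Z|$, by the upper bound on $|X|$. We now argue as for distortion in a nilpotent group. Written in base $q$, an integer $a$ with $|a|<q^s$ is a sum of $s$ such products $a_1\cdots a_s$. So $e^{aZ}$ lies within $C|Z|$ of $T^{Cq^2}$ for all integers $a$ with $|a|<\theta^{-D-3}$.

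\emph{Step 4: filling an interval of levels.}
Let $|W|\le\theta^{-2}|Z|$. By Lemma~\ref{lem:span}, $W=\sum t_i\Ad(w_i)Z$ with $w_i\in T^n$ and $|t_i|\le\theta^{-D-2}$. The distance from $e^W$ to $\prod_i w_ie^{\lfloor t_i\rfloor Z}w_i^{-1}$ is at most
\[
C|Z|+C\theta^{-2D-4}|Z|^2\le C|Z| .
\]
By Step 3, $e^W$ lies within $C|Z|$ of $T^{Cq^2}$, and $Cq^2\le\lfloor\theta^{-1/2}\rfloor$. Thus $T^{\lfloor\theta^{-1/2}\rfloor}$ fills every level $j$ with $\theta^{-1}|Z|\le\eps_j\le\theta^{-2}|Z|$. These levels form an interval $[a,a+b]$ with $j_0\le a\le C\log_2\frac1\theta$ and $b\ge\log_2\frac1\theta-2$. Apply Lemma~\ref{lem:rec}.
\end{proof}

\begin{theorem}\label{thm:SK}
Let $G$ be simple and let $A=2\beta+2$. For every $\eta>0$ there are $r_1>0$ and $C_\eta$ such that, for every alphabet $S$ and every $r\le r_0$,
\[
\Delta_r(S)\le(1+\eta)\Delta_{r_1}(S)+C_\eta L^A .
\]
In particular, $r_0/\rho(S)\le\Delta_r(S)\le C\bigl(1/\rho(S)+L^A\bigr)$.
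\end{theorem}
\begin{proof}
We will take $r_1\le r_0$, so by \eqref{eq:mult} we may assume that $\rho=\rho(S)>0$. For $j\ge\nu\log_2(1/\theta_0)$, set $\theta=\max(2^{-j/\nu},\min(\rho,\theta_0))$. Then $\rho/C\le\theta\le\theta_0$. Corollary~\ref{cor:mult} gives an integer $m\le C\theta/\rho$ with $\rho(S^m)\ge\theta$. Proposition~\ref{prop:key}, applied to $S^m$, yields
\[
\phi_S(j)\le Cj^\beta\theta^{1/2}/\rho\le Cj^\beta\bigl(2^{-j/(2\nu)}\rho^{-1}+\rho^{-1/2}\bigr).
\]
Insert this in \eqref{eq:sum}, with $J$ large in terms of $\eta$ and $r_1=\eps_J$. We get
\[
\Delta_r(S)\le\Delta_{r_1}(S)+\frac{\eta r_0}{2\rho}+\frac{CL^{\beta+1}}{\sqrt\rho}\le\Delta_{r_1}(S)+\frac{\eta r_0}{\rho}+C_\eta L^A .
\]
Finally, $r_0/\rho\le\Delta_{r_1}(S)\le C/\rho$, by \eqref{eq:mult} and Lemma~\ref{lem:coarse}.
\end{proof}

\section{Upper bounds on the probability of failure}

We begin with a fixed scale. Let $H$ be a closed subgroup of codimension $c$, with Lie algebra $\fh$. Put $\fm=\fh^\perp$, and let $o\in G/H$ be the base point. Write $hX$ for $\Ad(h)X$, and $\vol(G/H)=\vol G/\vol H$. An $H$-invariant symmetric convex body $K\subset\fm$ is the unit ball of a $G$-invariant Finsler metric on $G/H$. Its distance $d_K$ is geodesic, and
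\begin{equation}\label{eq:fin}
d_K(e^Xo,e^{X'}o)=(1+o(1))\|X-X'\|_K\qquad\text{as }X,X'\to0\text{ in }\fm .
\end{equation}
Let $D_K$ be the diameter of $(G/H,d_K)$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{H,K}\frac{D_K^{\,c}\,\vol K}{\vol(G/H)}>0 .
\end{equation}
We show in Theorem~\ref{thm:sharp} that $\kappa$ is finite when $G$ is simple.

Fix such an $H$ and $R>0$. Let $\Omega=\{X\in\fm:|X|\le R\}\times H$, and let $\lambda$ be its product volume divided by $\vol G$. For large $\ell$, the map $\Phi_\ell(X,h)=e^{X/\ell}h$ is a bijection from $\Omega$ onto $HB(R/\ell)$. Uniformly over Borel sets $E\subset\Omega$, we have $\mu(\Phi_\ell E)=(1+o(1))\ell^{-c}\lambda(E)$. The proof of the next lemma uses a limit shape in a group of Euclidean motions; see \cite{Br} for the general theory of such shapes.

\begin{lemma}\label{lem:limit}
Fix $H$, $R$, $r_1>0$ and $\kappa'>\kappa$. There is $\tau>0$ such that the following holds for all large $\ell$. If $S\subset HB(R/\ell)$ is a finite alphabet and $S^\ell$ is not an $r_1$-net, then the $\tau$-neighborhood of $\Phi_\ell^{-1}S$ in $\Omega$ has $\lambda$-measure at most $\kappa'$.
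\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\tau\to0$ and $\ell\to\infty$. Along a subsequence, $\Phi_\ell^{-1}S$ converges in the Hausdorff metric to a compact set $\Sigma$, and $\lambda(\Sigma)\ge\kappa'$. Regard $\Sigma$ as a subset of $\fm\rtimes H$, with product $(X,h)(X',h')=(X+hX',hh')$. It is symmetric and contains the identity. By the Baker--Campbell--Hausdorff formula, for fixed $m$ and uniformly in $(X,h)\in\Sigma^m$,
\begin{equation}\label{eq:lift}
S^m\text{ contains some }e^{X'/\ell}h'\text{ with }(X',h')\to(X,h)\text{ in }\fm\times H .
\end{equation}

The projection of $\Sigma$ to $H$ has positive measure, so its square contains a neighborhood of $e$. It therefore generates an open subgroup $H'$, and some power $\Sigma^{m_0}$ projects onto $H'$. Let $Q_m=\{X:(X,e)\in\Sigma^m\}$. This set is symmetric, contains $0$, and lies in the ball of radius $mR$. Also
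\[
Q_m+Q_{m'}\subset Q_{m+m'},\qquad hQ_m\subset Q_{m+2m_0}\quad(h\in H').
\]
In particular $Q_m/m\subset Q_{jm}/(jm)$ for all $j\ge1$. It follows that the closure $K$ of $\bigcup_mQ_m/m$ is compact, convex, symmetric and $H'$-invariant.

By Fubini's theorem, some fiber $F=\{X:(X,h)\in\Sigma\}$ has $\vol F\ge\kappa'\vol(G/H')$. The set $\Sigma^m$ contains $(F+hF+\dots+h^{m-1}F)\times\{h^m\}$. Multiplying on the right by an element of $\Sigma^{m_0}$ lying over $h^{-m}$, we see that $(m+m_0)K$ contains a translate of this sum. By the Brunn--Minkowski inequality, $(m+m_0)^c\vol K\ge m^c\vol F$. Letting $m\to\infty$ gives $\vol K\ge\kappa'\vol(G/H')$. By \eqref{eq:kappa}, the diameter of $(G/H',d_K)$ is less than $1-3\eta$ for some $\eta>0$.

Let $o$ now be the base point of $G/H'$. Fix $m$ such that $Q_m/m$ is $\eta$-dense in $K$ for $\|\cdot\|_K$. By \eqref{eq:fin} and \eqref{eq:lift}, for large $\ell$ each point at distance $m/\ell$ from $o$ is within $2\eta m/\ell$ of $S^mo$. Let $g,w\in G$ with $d_K(wo,go)\ge m/\ell$. Aiming along a shortest path, we can multiply $w$ on the right by an element of $S^m$ so as to reduce this distance by at least $(1-2\eta)m/\ell$. Starting from $w=e$, we reach a word $w$ of length at most $(1-\eta)\ell$ with $d_K(wo,go)<m/\ell$. Then $w^{-1}g$ is within $O(1/\ell)$ of $H'$, and so within $o(1)$ of $S^{m_0}$, by \eqref{eq:lift}. These estimates are uniform in $g$. Hence $S^\ell$ is eventually an $r_1$-net, a contradiction.
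\end{proof}

\begin{proposition}\label{prop:fixed}
Fix $r_1>0$. For all $k\ge2$ and $\ell\ge1$,
\begin{equation}\label{eq:crude}
p(k,\ell,r_1)\le(C/\ell)^{c(k-1)} .
\end{equation}
If $\kappa'>\kappa$ is also fixed, then $p(k,\ell,r_1)\le C(\kappa'\ell^{-c})^{k-1}$ for all $k\ge2$ and $\ell\ge C$.
\end{proposition}
\begin{proof}
Take $\mathcal H$ and $R$ from Lemma~\ref{lem:coarse}, and increase $R$ by $2$. For each $H\in\mathcal H$, of codimension $c_H\ge c$, choose at most $C\ell^{c_H}$ elements $x$ whose cosets are $1/\ell$-dense in $G/H$. If $\A^\ell$ is not an $r_1$-net, then $x^{-1}\A x\subset HB(R/\ell)$ for one of these pairs $(H,x)$. Thus $H$ contributes at most $C\ell^{c_H}(C/\ell)^{c_Hk}$ to $p$. After enlarging $C$, this is at most $(C/\ell)^{c_H(k-1)}$. This proves \eqref{eq:crude}, which is trivial for $\ell\le C$. It also shows that only the subgroups with $c_H=c$ matter for the second bound.

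For such an $H$, apply Lemma~\ref{lem:limit} with a number strictly between $\kappa$ and $\kappa'$. Partition $\Omega$ into finitely many Borel cells of diameter less than $\tau$. On the event associated with $(H,x)$, the set $x^{-1}\A x$ lies in $\Phi_\ell E$ for a union of cells $E$ with $\mu(\Phi_\ell E)\le\kappa'\ell^{-c}$. There are boundedly many unions of cells. So $H$ contributes at most $C\ell^c(\kappa'\ell^{-c})^k$.
\end{proof}

When $\ell$ is as small as $L$, we cannot afford the term $L^A$ in Theorem~\ref{thm:SK}. We avoid it by a version of the doubling argument of Erd\H os and R\'enyi \cite{ER}, used only while the measure is below a power of $1/\ell$.

\begin{lemma}\label{lem:grow}
Assume one of the following.
\begin{itemize}
\item[(a)] $k\ge5nL$ and $m=\lfloor0.49\,nL\rfloor$.
\item[(b)] $G$ is semisimple, $a,a'>0$ are fixed, $k\ge aL$ and $m=\lfloor a'L\rfloor$.
\end{itemize}
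There is a constant $\alpha\ge1$ such that, for all sufficiently small $r$ and all $\ell\ge2$,
\[
\PP\bigl[\mu(\A^mB(r/6))<\ell^{-\alpha}\bigr]\le\ell^{-(n+1)k}.
\]
\end{lemma}
\begin{proof}
Form $\lfloor k/b\rfloor$ disjoint blocks of $b$ generators. Let $W_i$ consist of the $t=b^j$ positive words of length $j$ in block $i$. In case (a), take $b=9$ and $j=1$. In case (b), take $b$ and then $j$ to be large constants.

Let $E_0=B(r/6)$. Say that block $i$ succeeds if $\mu(E_{i-1}W_i)\ge(t-1)\mu(E_{i-1})$. Put $E_i=E_{i-1}W_i$ if it succeeds, and $E_i=E_{i-1}$ otherwise. The number of successes is at most $M=(nL+C)/\ln(t-1)$. Our choices ensure that $jM\le m$, and that $\lfloor k/b\rfloor-M\ge\sigma k$ for a constant $\sigma>0$. In case (a) this is because $1/\ln8<0.481$ and $0.481/5<1/9$. In particular every $E_i$ lies in $\A^mB(r/6)$.

Condition on the earlier blocks and write $E=E_{i-1}$. Since $\int\mu(Eg\cap E)\,d\mu(g)=\mu(E)^2$, the set of $g$ with $\mu(Eg\cap E)\ge\mu(E)/t^2$ has measure at most $t^2\mu(E)$. If block $i$ fails, then by inclusion--exclusion this set contains $w'w^{-1}$ for two distinct words $w,w'$ of $W_i$. That has probability at most $C\mu(E)^\gamma$. In case (b) this is Lemma~\ref{lem:word}, and in case (a) each $w'w^{-1}$ has law $\mu$.

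On the event in the statement, at least $\sigma k$ blocks fail while $\mu(E_{i-1})<\ell^{-\alpha}$. The probability of this is at most $2^k(C\ell^{-\alpha\gamma})^{\sigma k}$. Take $\alpha$ large.
\end{proof}

Suppose that $G$ is semisimple and $\ell$ is large. Outside the event in Lemma~\ref{lem:grow}, Lemma~\ref{lem:triple} shows that $\A^{3m}B(r)$ contains a ball of radius $r'=\ell^{-7\alpha}$. Consequently
\begin{equation}\label{eq:reduce}
\Delta_r(\A)\le3m+\Delta_{r'}(\A),\qquad \ln(1/r')=7\alpha\ln\ell .
\end{equation}

\begin{proposition}\label{prop:upper}
Suppose that $k\ge5nL$ and $\ell\ge nL$, or that $G$ is semisimple and $k,\ell\ge aL$ for a fixed $a>0$. Then for all sufficiently small $r$,
\[
p(k,\ell,r)\le\bigl((\ln\ell)^C/\ell\bigr)^{c(k-1)} .
\]
\end{proposition}
\begin{proof}
Let $G$ be semisimple, and use Lemma~\ref{lem:grow}(b) with $a'=a/6$. If \eqref{eq:reduce} holds and $\Delta_r(\A)>\ell$, then $\Delta_{r_0}(\A)>\ell/(C(\ln\ell)^{\beta+1})$ by \eqref{eq:mult}. The claim follows from \eqref{eq:crude}.

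Now suppose that the identity component $Z$ of the center is nontrivial. Then $G$ maps onto a circle, so $c=1$. The group $G/Z$ is semisimple or trivial. By the first case, we may assume that $\A^{\lfloor\ell/100\rfloor}B(r/3)Z=G$. It remains to approximate $Z$ to within $2r/3$ by words of length at most $0.99\ell$.

Put $E_j=\A^jB(r/6)$ and $t=\lfloor\ell/\ln^2\ell\rfloor$. By Lemma~\ref{lem:grow}(a), we may assume that $\mu(E_{\lfloor0.49\ell\rfloor})\ge\ell^{-\alpha}$. This measure can double at most $\alpha\log_2\ell$ times. So there is $m\le0.49\ell+(t+1)\alpha\log_2\ell$ with $\mu(E_{m+t+1})\le2\mu(E_m)$. Note that $2(m+t)\le0.99\ell$. Define
\[
f(g)=\max_{0\le j\le t}\Bigl(1-\frac3r\,d(g,\A^{m+j})-\frac jt\Bigr)_+ .
\]
This function is $3/r$-Lipschitz, is at least $\frac12$ on $E_m$, and vanishes outside $U=\A^{m+t}B(r/3)$. It satisfies $|f(gs)-f(g)|\le1/t$ for $s\in\A$. Moreover $\mu(U\A)\le C\mu(E_{m+t+1})\le C\|f\|_2^2$. Writing $R_s$ for right translation, we get a constant $C_2$ with
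\[
\|\nabla f\|_2\le C_2\|f\|_2/r,\qquad\|R_sf-f\|_2\le C_2\|f\|_2/t\quad(s\in\A).
\]

Let $V$ be the complex span of the Laplace eigenfunctions that have eigenvalue at most $(10C_2/r)^2$ and mean zero on every coset of $Z$. By Weyl's law, $\dim V\le Cr^{-n}\le C^k$. On $V$, let $Y_i=(R_{g_i}-I)^*(R_{g_i}-I)$. Multiplying $g_i$ by an independent uniform $z\in Z$ preserves its law. On each $Z$-isotypic part of $V$, it multiplies $R_{g_i}$ by a scalar uniform on the unit circle. Hence
\[
\mathbb E\,e^{-t^2Y_i}=\psi I,\qquad\psi=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-4t^2\sin^2(x/2)}\,dx\le C/t .
\]
As in \cite{AW}, the Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ gives $\mathbb E\tr\exp(-t^2\sum Y_i)\le\psi^k\dim V$. By Markov's inequality, $\sum Y_i\ge k(10C_2/t)^2I$ outside an event of probability $(C/t)^k$.

When this operator inequality holds, the projection of $f$ to $V$ has norm at most $\|f\|_2/10$. The gradient bound gives the same for the part of $f$ with eigenvalues above $(10C_2/r)^2$. So the average $f_Z$ of $f$ over cosets of $Z$ has $\|f_Z\|_2^2\ge0.98\|f\|_2^2$. By the Cauchy--Schwarz inequality, $U$ occupies more than half of some coset of $Z$. Therefore $Z\subset U^{-1}U\subset\A^{2(m+t)}B(2r/3)$, as required.
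\end{proof}

\section{Lower bounds and the exact rate of failure}

\begin{theorem}\label{thm:all}
Let $G$ be a compact connected Lie group of dimension $n\ge1$. If $r$ is sufficiently small, $k\ge5nL$ and $\ell\ge nL$, then
\[
(C\ell)^{-ck}\le p(k,\ell,r)\le\bigl((\ln\ell)^C/\ell\bigr)^{c(k-1)} .
\]
The lower bound holds for all $k,\ell\ge1$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Fix $H$ of codimension $c$, and $\sigma>0$ such that $H$ is not a $2\sigma$-net. All the $g_i$ lie in $HB(\sigma/\ell)$ with probability at least $(C\ell)^{-ck}$. In that case $\A^\ell$ is not a $\sigma$-net.
\end{proof}

For simple groups we improve the lower bound by choosing the best tube around $H$ and letting the conjugate of $H$ vary.

\begin{proposition}\label{prop:lower}
Let $G$ be simple and fix $0<\kappa'<\kappa$. For all $k\ge2$, $\ell\ge C$ and $r\le1/C$,
\[
p(k,\ell,r)\ge C^{-1}(\kappa'\ell^{-c})^{k-1}.
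\]
\end{proposition}
\begin{proof}
Choose $H$, $K$ and $\eta\in(0,1)$ with $D_K=1$ and $(1-\eta)^c\vol K>\kappa'\vol(G/H)$. The set $T=\{g:d_K(o,go)\le(1-\eta)/\ell\}$ is an alphabet. By \eqref{eq:fin}, for large $\ell$ it has measure at least $\kappa'\ell^{-c}$, and it contains $HB(\sigma/\ell)$ for a constant $\sigma>0$. Elements of $T^\ell B(r)$ move $o$ by at most $1-\eta+Cr$, which is less than $1$ for small $r$. So $\A^\ell$ is not an $r$-net whenever $\A$ lies in a conjugate of $T$.

We claim that the set of pairs lying in a common conjugate of $H$ contains a submanifold of $G^2$ of codimension $c$. Choose $h_1,h_2$ generating a dense subgroup of the identity component $H^0$; every compact connected Lie group has such a pair. Consider the map
\[
\fm\times H^0\times H^0\to G^2,\qquad(X,y_1,y_2)\mapsto(e^Xy_1e^{-X},\,e^Xy_2e^{-X}).
\]
Its right-trivialized differential at $(0,h_1,h_2)$ sends $(X,U_1,U_2)$ to $(X-h_iX+U_i)_{i=1,2}$. A vector in the kernel has $U_1=U_2=0$ and $X$ fixed by $H^0$. Then $X$ is tangent to the normalizer of $H^0$. Since $G$ is simple and $0<\dim H<n$, this normalizer is a proper closed subgroup. By the minimality of $c$ its Lie algebra is $\fh$, so $X=0$. The map is therefore an immersion near this point. Its domain has dimension $2n-c$, which proves the claim.

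With probability at least $\ell^{-c}/C$, the pair $(g_1,g_2)$ is within $\sigma/\ell$ of this submanifold. Both $g_1$ and $g_2$ then lie in one conjugate of $T$. The other generators fall in that conjugate with conditional probability at least $(\kappa'\ell^{-c})^{k-2}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $G$ be simple. Then $\kappa<\infty$. Fix $a>0$ and $\eps\in(0,1)$, and let $A$ be as in Theorem~\ref{thm:SK}. Suppose that $r$ is sufficiently small, that $k\ge2$, and that either $\ell\ge L^{A+1}$ or $\min(k,\ell)\ge aL$. Then
\[
C^{-1}\bigl((1-\eps)\kappa\,\ell^{-c}\bigr)^{k-1}\le p(k,\ell,r)\le C\bigl((1+\eps)\kappa\,\ell^{-c}\bigr)^{k-1},
\]
where $C$ depends only on $(G,d)$, $a$ and $\eps$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,\frac14]$ and take $r_1$ from Theorem~\ref{thm:SK}. If $\ell\ge L^{A+1}$ and $r$ is small, that theorem gives
\[
\Delta_r(\A)\le(1+\eta)\Delta_{r_1}(\A)+\eta\ell .
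\]
If $\min(k,\ell)\ge aL$, use \eqref{eq:reduce} with $a'=\eta a/6$, and apply Theorem~\ref{thm:SK} at scale $r'$. Since $(\ln\ell)^A=o(\ell)$, the same inequality holds outside an event of probability $\ell^{-(n+1)k}$. In both cases,
\begin{equation}\label{eq:final}
p(k,\ell,r)\le p\bigl(k,\lfloor(1-2\eta)\ell\rfloor,r_1\bigr)+\ell^{-(n+1)k}.
\end{equation}

Take $\eta=\frac14$ first. By \eqref{eq:crude}, $p(k,\ell,r)\le(C_3/\ell)^{c(k-1)}$ with $C_3$ independent of $r$. Compare this with Proposition~\ref{prop:lower}, for a small $r$ and a large $\ell$, and let $k\to\infty$. Every $\kappa'<\kappa$ is at most $C_3^c$, so $\kappa$ is finite. The lower bound is now Proposition~\ref{prop:lower}. The upper bound follows from \eqref{eq:final}, with $\eta$ small, and the second part of Proposition~\ref{prop:fixed}.
\end{proof}

If $H$ acts transitively on the unit sphere of $\fm$, then $K$ must be a ball and \eqref{eq:kappa} is easy to evaluate. Take $G=SU_N$ with $N\ge2$, $N\ne4$. By the classification of maximal subgroups \cite{Dy}, a proper closed subgroup of largest dimension has identity component conjugate to $S(U_1\times U_{N-1})$. So $c=2N-2$, and the action on the sphere is transitive. The Fubini--Study metric of diameter $\pi/2$ on $\mathbb{CP}^{N-1}$ has volume $\pi^{N-1}/(N-1)!$, which is also the volume of the unit ball of $\mathbb R^{c}$. The only disconnected choice of $H$ is the normalizer of a maximal torus in $SU_2$, and it gives half the value given by the torus. Therefore
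\[
\kappa(SU_N)=(\pi/2)^{2N-2},
\]
which yields the formula in the introduction.

Lastly, the equidistribution theorem of \cite{Na} admits no such improvement. It bounds by $2\eta$ the $L^2$ distance between the uniform density and the law of a random word smoothed by the heat kernel at a small time $t$. With the choice $\eta=2^{-\ell}t^{-n/4}$, its hypotheses force $\eta\le2^{-\ell/2}$. With probability at least $e^{-Ck}$, all the $g_i$ lie in a fixed ball so small that the averaging operator is at least $0.9$ on the first nontrivial eigenspace of the Laplacian. The distance is then at least $0.9^\ell/C$, which exceeds $2\eta$ for large $\ell$. So equidistribution at this rate needs $k\ge C^{-1}\ln\frac1\delta$. For covering, with $\ell\ge nL$, Theorem~\ref{thm:all} shows that $\max\bigl(5nL,\,(1+o(1))\ln\frac1\delta/(c\ln\ell)\bigr)$ generators suffice.

\end{document}
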